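# A SHARP LOWER BOUND FOR FUNCTIONALS OF MIXING PROCESSES REPRESENTING PARTIALLY HYPERBOLIC SYSTEMS WITH NEUTRAL CENTER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borovkova, Burton and Dehling obtain limit theorems for data from a dynamical system by writing the orbit as a 1-approximating functional of an absolutely regular process, with summable constants $(a_l)$. In this paper we exhibit a large class of systems for which this is impossible, and we determine by how much it fails. Let $T$ be a $C^2$ partially hyperbolic diffeomorphism of a compact manifold with an absolutely continuous invariant probability measure. Suppose that the center bundle is non-trivial and has only zero Lyapunov exponents. We first prove that the orbit process is not nearly regular, and that every representation satisfies $\sum_{l\le n}a_l\ge c\log\log n$ for large $n$, whatever the mixing rate. This covers non-hyperbolic automorphisms of the torus and sampled volume-preserving Anosov flows. We then construct a $C^\infty$ system in this class which is a functional of an i.i.d. process with $\sum_{l\le n}a_l=O(\log\log n)$, so that the bound is sharp. For ergodic automorphisms of the torus we obtain the upper bound $O(\log n)$. We finally apply the lower bound to the delay coordinates used in dimension estimation.

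## 1. INTRODUCTION

This section introduces the representation problem, lists some systems to which our results apply, and summarizes the results.

### 1.1. Functionals and orbits

Throughout, $M$ is a compact $d$-dimensional manifold without boundary, smoothly embedded in $\mathbf R^N$, and $|\cdot|$ is the $\ell^1$-norm. Let $T$ be a diffeomorphism of $M$ with invariant probability measure $\mu$. The *orbit process* is $X_n=T^nX_0$, $n\in\mathbf Z$, where $X_0$ has distribution $\mu$. We write $X_{[i,j]}=(X_i,\dots,X_j)$ and $X_{\ge i}=(X_i,X_{i+1},\dots)$. The letters $C,c$ denote positive constants which may change from line to line. The following notions are taken from Borovkova, Burton and Dehling [2].

**Definition 1.1.** Let $(Z_n)_{n\in\mathbf Z}$ be a stationary process with values in a standard Borel space, and put $\mathcal A_{-l}^l=\sigma(Z_{-l},\dots,Z_l)$.

(i) Let $\beta_k$ be the total variation distance between the law of $(Z_{\le0},Z_{\ge k})$ and the product of its marginals. The process is *absolutely regular* if $\beta_k\to0$.

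(ii) A process $X_n=f((Z_{n+k})_{k\in\mathbf Z})$, with $f$ measurable, is a *1-approximating functional* with constants $(a_l)_{l\ge0}$ if
$$E|X_0-E(X_0|\mathcal A_{-l}^l)|\le a_l .$$

(iii) A stationary process is *nearly regular* if for every $\gamma>0$ there is a gap length with the following property. Successive blocks of any given length, separated by such gaps, can be coupled to independent blocks with the same distributions, so that each block is within $\ell^1$-distance $\gamma$ of its partner with probability at least $1-\gamma$.

By a *representation* of $(T,\mu)$ we mean a version of the orbit process which is a 1-approximating functional of an absolutely regular process. Note that every $\mathcal A_{-l}^l$-measurable $\hat X$ satisfies
$$E|X_0-E(X_0|\mathcal A_{-l}^l)|\le 2E|X_0-\hat X|. \tag{1.1}$$

Theorem 3 of [2] derives near regularity from $\sum a_l<\infty$, and the limit theorems for functionals in [2] all require at least this condition. It holds for the hyperbolic examples given there. Many non-hyperbolic systems are isomorphic to Bernoulli shifts, and hence have representations with $a_l\to0$. One may hope that a good choice of $(Z_n)$, perhaps a very slowly mixing one, would bring them within reach of the same method.

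### 1.2. Examples

**Definition 1.2.** A diffeomorphism $T$ is *partially hyperbolic* if there are a continuous invariant splitting $E^s\oplus E^c\oplus E^u$ of the tangent bundle and a Riemannian metric such that, for unit vectors $v^s,v^c,v^u$ in the three bundles at any one point,
$$\|DTv^s\|<\min(1,\|DTv^c\|),\qquad \max(1,\|DTv^c\|)<\|DTv^u\|.$$
The dimensions of the bundles are denoted by $d_s,d_c,d_u$. We call $(T,\mu)$ *neutral* if

- $T$ is $C^2$ and partially hyperbolic,
- $\mu$ is absolutely continuous with respect to volume,
- $d_c\ge1$, and all Lyapunov exponents along $E^c$ vanish $\mu$-almost everywhere.

**Example 1.1.** An automorphism of the torus $\mathbf T^d$ with an eigenvalue of modulus one is neutral for Lebesgue measure. An ergodic example is the companion matrix of $z^4-z^3-z^2-z+1$.

**Example 1.2.** The time-$t$ map, $t\ne0$, of a $C^2$ volume-preserving Anosov flow is neutral, the center being the flow direction. This includes the geodesic flows of compact manifolds of negative curvature.

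**Example 1.3.** If $S$ is a $C^2$ volume-preserving Anosov diffeomorphism and $\varphi$ is a $C^2$ function, then $T(x,\theta)=(Sx,\theta+\varphi(x)\bmod 1)$ is neutral.

### 1.3. Approximation rates

We show that no neutral system is nearly regular, and that every representation of a neutral system satisfies $\sum_{l\le n}a_l\ge c\log\log n$ for large $n$ (Theorem 1). We then construct a smooth neutral system which attains this order with an i.i.d. process $(Z_n)$ (Theorem 2). Thus the smallest possible growth of $\sum_{l\le n}a_l$ among neutral systems is of order exactly $\log\log n$. For ergodic automorphisms of the torus we reach $O(\log n)$ (Theorem 3).

The idea behind the rate is as follows. The past and the future of a coarsely observed orbit both reveal the position in the center direction, so they must share about $\log n$ bits within distance $n$. An approximation error at distance $l$ carries only about $\log l$ bits. The example of Theorem 2 uses each error to this full capacity.

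## 2. ENTROPY INEQUALITIES

In this section we collect three facts about entropy. We write $H$ for Shannon entropy, $I$ for mutual information, and $h$ for the entropy rate of a stationary process. For $x\in\mathbf R^N$ let $[x]_\delta=\lfloor x/\delta\rfloor\in\mathbf Z^N$, taken coordinatewise.

**Lemma 2.1.** *Let $Q$ take at most $K$ values, and let $B_1,B_2$ be random elements. Suppose that there are independent $B_1',B_2'$ with $P((B_1,B_2)\ne(B_1',B_2'))\le\gamma$. Then*
$$H(Q)\le H(Q|B_1)+H(Q|B_2)+2\gamma\log K+2\log2 .$$

*Proof.* Independence gives $I(Q;B_1')+I(Q;B_2')\le I(Q;B_1',B_2')\le H(Q)$, that is, $H(Q)\le H(Q|B_1')+H(Q|B_2')$. Let $J$ be the indicator of the exceptional event. Then
$$H(Q|B_i')\le\log2+H(Q|B_i',J)\le\log 2+H(Q|B_i)+\gamma\log K.\qquad\square$$

The next lemma is what allows us to do without a mixing rate. Measuring a code by the entropy of its errors is an idea that goes back at least to Parry [16].

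**Lemma 2.2.** *Let $(Y_n,Z_n,\omega_n)_{n\in\mathbf Z}$ be stationary, with $Y_n$ finite-valued. Put $\omega=(\omega_n)_{n\in\mathbf Z}$ and $\mathcal G_k=\sigma(\omega,Z_{\ge k})$. Then for every finite-valued $Q$ and all $k\ge0$, $m\ge1$,*
$$H(Q|\mathcal G_k)\le H(Q|\mathcal G_{-m})+H(Q|Y_{\ge0},\omega)+\sum_{l=0}^{k+m-1}H(Y_l|\mathcal G_k).$$

*Proof.* Denote the last sum by $\Sigma$, and let $\Pi=Y_{[0,n]}$. By stationarity,
$$H(\Pi|\mathcal G_k)\le\Sigma+H(Y_{[k+m,k+m+n]}|\mathcal G_k)=\Sigma+H(\Pi|\mathcal G_{-m}).$$
As $\sigma(\omega)\subset\mathcal G_k\subset\mathcal G_{-m}$, we obtain
$$\begin{aligned}H(Q|\mathcal G_k)&=H(Q|\Pi,\mathcal G_k)+H(\Pi|\mathcal G_k)-H(\Pi|Q,\mathcal G_k)\\&\le H(Q|\Pi,\omega)+\Sigma+H(\Pi|\mathcal G_{-m})-H(\Pi|Q,\mathcal G_{-m}).\end{aligned}$$
The last difference equals $I(\Pi;Q|\mathcal G_{-m})$, which is at most $H(Q|\mathcal G_{-m})$. Now let $n\to\infty$. $\square$

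The third fact is a standard form of the disjointness of i.i.d. and zero entropy processes.

**Lemma 2.3.** *Let $(R_n,V_n,\omega_n)$ be stationary, with $R_n,V_n$ finite-valued and $h(R,V)=h(R)$. If the process $\omega$ is i.i.d. and independent of the process $R$, then it is independent of $(R,V)$.*

*Proof.* Let $\bar\omega_n$ be a fixed finite-valued function of $\omega_n$. By Pinsker's formula,
$$h(R,V)+H(\bar\omega_0|\bar\omega_{<0},R,V)=h(\bar\omega,R,V)\ge h(\bar\omega,R)=h(R)+H(\bar\omega_0).$$
Hence each $\bar\omega_n$ is independent of $(\bar\omega_{<n},R,V)$, which gives the assertion. $\square$

## 3. THE LOWER BOUND

In this section we prove our main result. Bowen [3] showed that smooth partitions of Anosov diffeomorphisms are weak Bernoulli. Lind [14] showed that sufficiently fine smooth partitions of an ergodic non-hyperbolic automorphism of the torus never are. Lind's theorem is the closest earlier result that we know, and for those automorphisms part (i) below is a variant of it. We know of no earlier bound of the type (ii), even in the linear case.

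**Theorem 1.** *Let $(T,\mu)$ be neutral.*

*(i) The orbit process is not nearly regular.*

*(ii) There is a constant $c>0$, depending only on the system and the embedding of $M$, such that the constants of every representation satisfy*
$$\liminf_{n\to\infty}\frac1{\log\log n}\sum_{l=0}^na_l\ge c .$$

### 3.1. Random grids

We observe the orbit through two grids of small mesh $\varepsilon$. Let $w$ and $\omega_n$, $n\in\mathbf Z$, be independent, uniform on $[0,\varepsilon)^N$, and independent of everything else. Put $\omega=(w,(\omega_n))$ and
$$R_n=[X_n+w]_\varepsilon,\qquad Y_n=(R_n,[X_n+\omega_n]_\varepsilon).$$
Thus the first grid stays in place, while the second is shifted afresh at every step. The $Y_n$ take values in a fixed finite set. For fixed points $x\ne y$,
$$0<P([x+w]_\varepsilon\ne[y+w]_\varepsilon)\le|x-y|/\varepsilon. \tag{3.1}$$
Likewise, a fixed set of diameter $\rho$ meets more than one cell with probability at most $N\rho/\varepsilon$.

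The key tool is the following proposition. It says that the future observations leave only the stable direction undetermined.

**Proposition 3.1.** *If $(T,\mu)$ is neutral and $\varepsilon$ is small enough, then for all $\delta\in(0,1)$*
$$H([X_0]_\delta|Y_{\ge0},\omega)\le d_s\log\frac1\delta+C,\qquad H([X_0]_\delta|Y_{\le0},\omega)\le d_u\log\frac1\delta+C .$$

The principle that neutral directions carry no entropy is due to Ledrappier and Young [13]. The plaques below are of the kind used by Hu, Hua and Wu [10], and Step 4 adapts the filtering argument of Furstenberg, Peres and Weiss [9].

We use two classical results. First, $E^s$ is tangent to an invariant foliation, and the conditional measures of volume on its local leaves are absolutely continuous with respect to leaf volume [4], [18]. Second, the entropy $h_\mu(T)=h_\mu(T^{-1})$ is at most the integral of the sum of the positive Lyapunov exponents of $T^{-1}$ [19]. For a neutral system this reads
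$$h_\mu(T)\le\Lambda:=-\int\log J\,d\mu,\qquad J=|\det(DT|_{E^s})|. \tag{3.2}$$

*Proof.* By time reversal it suffices to prove the first inequality.

*Step 1: plaques.* Let $\varrho$ be the distance inside stable leaves, and let $W(x)$ be the closed $\varrho$-ball about $x$ of a small radius $r$. The map $T$ contracts $\varrho$ by a factor $\lambda<1$, and $T^{-1}$ expands it by at most some $K\ge2$. For small $r$, the condition $\varrho(x,y)\le Kr$ implies $\varrho(x,y)\le C|x-y|$. We can therefore choose $\varepsilon$ so that, for $x,y$ in a common cell,
$$\varrho(x,y)\le Kr\quad\Longrightarrow\quad\varrho(x,y)\le r. \tag{3.3}$$
Write $x\sim y$ if $x,y$ lie in the same cell of the grid given by $w$ and $\varrho(x,y)\le r$. By (3.3) this is an equivalence relation. Its classes, which we call plaques, are the intersections of cells with local leaves, and they form a measurable partition. Let $\zeta_n$ be the plaque of $X_n$.

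By contraction, $\zeta_n$ and $R_{n+1}$ determine $\zeta_{n+1}$. By (3.3), $\zeta_{n+1}$ and $R_n$ determine $\zeta_n$. Hence the $\sigma$-fields $\mathcal E_n=\sigma(\zeta_n,Y_{\ge n},\omega)$ satisfy
$$\mathcal E_n=\sigma(Y_n)\vee\mathcal E_{n+1}. \tag{3.4}$$

The set $T^nW(X_0)$ has diameter at most $C\lambda^n$. It is cut by one of the two grids in use at time $n$ with probability at most $C\lambda^n$, and so $H(Y_n|\zeta_0,\omega)\le C\lambda^n$. Summing over $n$, we find that for almost every value of $w$
$$H(Y_{\ge0}|\zeta_0,\omega)<\infty. \tag{3.5}$$
We fix such a value of $w$ in Steps 2 to 4.

*Step 2: entropy along a plaque.* We claim that
$$\liminf_{m\to\infty}\frac1mH(R_{[-m,-1]}|\zeta_0)\ge\Lambda. \tag{3.6}$$
Let $C_m(x)$ be the set of $y\sim x$ such that $T^{-i}y$ and $T^{-i}x$ lie in the same cell for $1\le i\le m$. By (3.3) and induction, $C_m(x)\subset T^mW(T^{-m}x)$. Since $J$ is continuous and the leaves are contracted, the leaf volume satisfies
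$$\log\operatorname{vol}C_m(x)\le\sum_{i=1}^m\log J(T^{-i}x)+o(m).$$
The conditional measure $\nu$ of $\mu$ on a plaque is absolutely continuous with respect to leaf volume. The ratios $\nu(C_m(x))/\operatorname{vol}C_m(x)$ form a non-negative martingale under normalized leaf volume, and so they are bounded for $\nu$-almost every $x$. Now (3.6) follows by applying Birkhoff's theorem and Fatou's lemma to $-m^{-1}\log\nu(C_m(x))$.

Together, (3.2) and (3.6) give
$$h(R)=h_\mu(T)=\Lambda. \tag{3.7}$$

*Step 3: conditional independence.* By (3.4) and stationarity, $H(Y_{[-m,-1]}|\mathcal E_0)=mH(Y_{-1}|\mathcal E_0)$. The left side is at least
$$H(R_{[-m,-1]}|\zeta_0)-H(Y_{\ge0}|\zeta_0,\omega).$$
Hence (3.5) and (3.6) give $H(Y_{-1}|\mathcal E_0)\ge\Lambda$.

On the other hand, let $V$ be a finite partition of $M$ which refines the fixed grid, and let $V(x)$ be the element containing $x$. The entropy $H(Y_0|V(X_0),\omega_0)$ tends to zero with the diameter of $V$. Therefore
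$$H(Y_{-1}|Y_{\ge0},\omega)=\lim_n\frac1nH(Y_{[1,n]}|\omega)\le h_\mu(T)=\Lambda .$$
Thus $H(Y_{[-m,-1]}|\mathcal E_0)=H(Y_{[-m,-1]}|Y_{\ge0},\omega)$ for every $m$. This means that $\zeta_0$ and $Y_{<0}$ are conditionally independent given $(Y_{\ge0},\omega)$.

*Step 4: the two-sided observations determine $X_0$.* Let $X'$ be a conditionally independent copy of the process $X$ given $(Y,\omega)$. The triple $(X,X',\omega)$ is stationary, and $X'$ is an orbit process producing the same observations as $X$.

For any finite partition $V$, (3.7) shows that $V(X)$ and $V(X')$ have zero entropy rate relative to $R$, and hence so has the pair. By Lemma 2.3, $\omega_0$ is independent of $(X_0,X_0')$. But $[X_0+\omega_0]_\varepsilon=[X_0'+\omega_0]_\varepsilon$ almost surely, so the first inequality in (3.1) forces $X_0=X_0'$. Hence $X_0$ is a function of $(Y,\omega)$.

In particular $\zeta_0$ is a function of $(Y,\omega)$, and by Step 3 it is then a function of $(Y_{\ge0},\omega)$. A plaque meets at most $C\delta^{-d_s}$ cubes of the $\delta$-grid, uniformly in $w$. This proves the proposition. $\square$

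### 3.2. Proof of Theorem 1

Put $Q=[X_0]_\delta$, which takes at most $C\delta^{-d}$ values. The cubes of $\mu$-measure greater than $\delta^d\log(1/\delta)$ meet $M$ in a set of volume at most $C/\log(1/\delta)$. By absolute continuity their total $\mu$-measure tends to zero. Hence
$$H(Q)\ge(d-o(1))\log(1/\delta)\qquad(\delta\to0). \tag{3.8}$$

(i) Suppose that the process is nearly regular, and fix $\gamma>0$. There is a $k$ such that, for every $n$, the blocks $X_{[-n,0]}$ and $X_{[k,k+n]}$ can be coupled to independent blocks as in Definition 1.1(iii). Take $\omega$ independent of this coupling, and observe the new blocks through the same grids.

Given $\omega$, the two new blocks of observations are independent. By (3.1) they differ from the original ones with probability at most $C\gamma$. We apply Lemma 2.1 conditionally on $\omega$ and let $n\to\infty$, obtaining
$$H(Q)\le H(Q|Y_{\le0},\omega)+H(Q|Y_{\ge k},\omega)+C\gamma\log(1/\delta)+C .$$
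Replacing $Y_{\ge k}$ by $Y_{\ge0}$ costs at most $Ck$. Proposition 3.1 and (3.8) now give $d\le d_u+d_s+C\gamma$, which is false for small $\gamma$.

(ii) Fix $k$ with $2d\beta_k\le1/2$, and put
$$S_m=\sum_{l=0}^ma_l\log(l+2),\qquad\delta=m^{-1/2}.$$
We shall show that $S_m\ge c\log m$ for all large $m$. This is clear if $a_l>\delta$ for all $l\le m$, so assume that $a_l\le\delta$ for some $l\le m$.

We estimate the terms in Lemma 2.2. Let $\hat X=E(X_0|\mathcal A_{-l}^l)$ for this $l$. The integer vector $Q-[\hat X]_\delta$ has mean norm at most $N+1$, and thus bounded entropy. Hence $H(Q|\mathcal G_{-m})\le C$.

Next, for any $l\ge0$, the variable $X_{k+l}$ is within $a_l$ in $L^1$ of a function of $Z_{[k,k+2l]}$. By (3.1) we can predict $Y_{k+l}$ from $\mathcal G_k$ with error probability $p_l\le2a_l/\varepsilon$. For $0<q\le1/2$, the binary entropy of $p$ is at most $p\log(1/q)+2q$. Fano's inequality, with $q=(l+2)^{-2}$, therefore gives
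$$H(Y_{k+l}|\mathcal G_k)\le C_1a_l\log(l+2)+2(l+2)^{-2},$$
where $C_1$ does not depend on the representation.

As $\omega$ is independent of $(Z_n)$, Lemma 2.2 and Proposition 3.1 yield
$$H(Q|Z_{\ge k})\le d_s\log(1/\delta)+C_1S_m+C(k+1).$$
Reversing time, we get in the same way
$$H(Q|Z_{\le0})\le d_u\log(1/\delta)+C_1S_m+C.$$
By maximal coupling, $(Z_{\le0},Z_{\ge k})$ agrees with an independent pair outside an event of probability $\beta_k$. Lemma 2.1 and (3.8) thus give
$$\left(d_c-\tfrac12-o(1)\right)\tfrac12\log m\le2C_1S_m+C(k+1).$$
Hence $S_m\ge(9C_1)^{-1}\log m$ for large $m$. Finally, summation by parts gives
$$\sum_{l=0}^na_l\ge\sum_{m=0}^{n-1}S_m\left(\frac1{\log(m+2)}-\frac1{\log(m+3)}\right)\ge\frac{1-o(1)}{9C_1}\log\log n .\qquad\square$$

## 4. COUPLING OF MARKOV CHAINS

In this section we develop a method for constructing representations. We approximate the orbit process by Markov chains with less and less noise, and turn each chain into the next by a local rule. The markers are in the tradition of Keane and Smorodinsky [12], and the backward limit is a form of the coupling from the past of Propp and Wilson [17]. For a construction through successive scales in the finitely dependent case, see Spinka [20].

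**Definition 4.1.** Let $K,K'$ be transition kernels on a standard Borel space $\mathcal S$ with a common invariant distribution $\nu$, and let $F:\mathcal S\to M$ be measurable. Let $L\ge4^{25}$ be an integer and let $D\ge1$. We say that $K,K'$ are *$(L,D)$-close* if the following holds for every integer $\ell\in[L,2L)$. For all $u,v\in\mathcal S$ there is a coupling, measurable in $(u,v)$, of a $K$-chain $U$ started at $u$ and a $K'$-chain $V$ started at $v$ such that
$$P(U_\ell\ne V_\ell)\le L^{-1/20},\qquad E\sum_{n=1}^\ell|F(U_n)-F(V_n)|\le\begin{cases}D,&u=v,\\DL^{1/20},&u\ne v.\end{cases}$$
We call the last sum the *cost* of the coupling.

**Lemma 4.2.** *Let $K,K'$ be $(L,D)$-close. Let $U$ be a stationary $K$-chain, and let $\Gamma$ be an independent i.i.d. sequence of uniform variables. Then there is a stationary $K'$-chain $V$, which is a functional of $(U,\Gamma)$, with the following properties for all $t\ge0$.*

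*(i) For every finite interval $I$, the vector $(V_n)_{n\in I}$ agrees, outside an event of probability $Ce^{-ct/L}$, with a function of those $(U_n,\Gamma_n)$ with $\operatorname{dist}(n,I)\le t$.*

*(ii) The difference $\Delta_0=F(V_0)-F(U_0)$ satisfies $E|\Delta_0|\le CD/L$. It is within $CDL^{-1}e^{-ct/L}$ in $L^1$ of a function of $(U_n,\Gamma_n)_{|n|\le t}$ bounded by $\operatorname{diam}M$.*

*The constants depend only on $\operatorname{diam}M$.*

*Proof.* Split $\Gamma_n$ into a Bernoulli variable $B_n$ of mean $1/L$ and an independent uniform variable $\Gamma_n'$. Call $n$ a marker if $B_n=1$ and $B_{n-1}=\dots=B_{n-L+1}=0$. Markers are at least $L$ apart. Among $2L$ consecutive integers, the last $L$ contain a marker with probability $(1-1/L)^{L-1}\ge1/e$, and this event depends only on $B$ at these $2L$ places. Hence
$$P(\text{a given interval of length }t\text{ contains no marker})\le Ce^{-ct/L}. \tag{4.1}$$
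Divide the stretch between successive markers into blocks of length $L$, except that the last block has a length in $[L,2L)$. We call the end points of the blocks cuts.

Condition on $B$. For a cut $a$ we define a process $V^a$ from time $a$ onwards, beginning with $V^a_a=U_a$. On each later block $(b,b']$ we take the coupling belonging to $(b'-b,U_b,V_b^a)$. We draw the path of $V^a$ from its conditional law given the path of $U$ on the block, by a fixed measurable rule which uses $\Gamma_b'$ as randomization. By the Markov property of $U$, the process $V^a$ is a $K'$-chain with initial law $\nu$. At each cut it differs from $U$ with conditional probability at most $\gamma=L^{-1/20}\le1/4$, given the paths up to the preceding cut.

Let $a^-$ be the cut preceding $a$. The processes $V^{a^-}$ and $V^a$ coincide from the first cut at which both equal $U$. So they still differ at the $i$th cut after $a$ with probability at most $\gamma(2\gamma)^i$. By the Borel–Cantelli lemma, $V^a$ stabilizes as $a\to-\infty$. The limit $V$ is a stationary $K'$-chain and a functional of $(U,\Gamma)$. For $i\ge20$,
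$$P(V\ne V^a\text{ somewhere from the }i\text{th cut after }a\text{ on}\mid B)\le2\gamma(2\gamma)^i\le CL^{-1}2^{-i}. \tag{4.2}$$

Given $B$, the expected cost on each block is at most $D+\gamma DL^{1/20}=2D$. Since $[1,L]$ meets at most two blocks, the differences $\Delta_n=F(V_n)-F(U_n)$ satisfy
$$E\Big(\sum_{n=1}^L|\Delta_n|\;\Big|\;B\Big)\le4D. \tag{4.3}$$
In particular $E|\Delta_0|\le4D/L$, and so (i) and (ii) are trivial for $t<100L$.

Let $t\ge100L$ and $I=[n_1,n_2]$. Let $G$ be the event that both $[n_1-t+L,n_1-t/2]$ and $[n_2,n_2+t]$ contain a marker. On $G$, let $a$ be the first marker in the left interval. Then $G$ and $(V^a_n)_{n\in I}$ depend only on the variables within distance $t$ of $I$, and there are at least $t/(4L)-1$ cuts between $a$ and $n_1$. Thus (4.1) and (4.2) give (i).

For (ii), take $I=\{0\}$ and use the function $1_G\,(F(V_0^a)-F(U_0))$. By (4.2), its error is at most $CL^{-1}2^{-t/(4L)}+E(|\Delta_0|1_{G^c})$. Let $G'$ be the event that $[2L-t,-t/2]$ or $[L,t]$ contains no marker. It contains the translates of $G^c$ by $1,\dots,L$. Stationarity, (4.3) and (4.1) therefore give
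$$E(|\Delta_0|1_{G^c})\le\frac1LE\Big(1_{G'}\sum_{n=1}^L|\Delta_n|\Big)\le CDL^{-1}e^{-ct/L}.\qquad\square$$

**Proposition 4.3.** *For $j\ge1$, let $K_j,K_j'$ be $(L_j,D_j)$-close with respect to a map $F_j$, where $L_{j+1}\ge L_j^{1.04}$ and $\sum D_j/L_j<\infty$. Let $V^j$ denote the stationary $K_j'$-chain. Assume that*

*(a) the stationary $K_1$-chain is i.i.d.;*

*(b) the stationary $K_{j+1}$-chain can be obtained as $U_n^{j+1}=G_j(V^j_{[n-L_j,n+L_j]})$, with $G_j$ measurable and $|F_{j+1}(U_0^{j+1})-F_j(V_0^j)|\le1/L_j$;*

*(c) the finite-dimensional distributions of $(F_j(V_n^j))_n$ converge to those of the orbit process.*

*Then the orbit process is a 1-approximating functional of an i.i.d. process, with constants*
$$a_l=C\sum_{j\ge1}\frac{D_j}{L_j}e^{-cl/L_j}. \tag{4.4}$$

*Proof.* Let $Z_n=(U_n^1,\Gamma_n^1,\Gamma_n^2,\dots)$, where the $\Gamma^j$ are independent i.i.d. uniform sequences, independent of $U^1$. Define $V^1,U^2,V^2,\dots$ by applying Lemma 4.2 and (b) in turn.

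We first show that on any finite interval $I$, both $V^j$ and $U^{j+1}$ agree with functions of the $Z_n$ within distance $t$ of $I$, outside an event of probability
$$Ce^{-ct/L_j}, \tag{4.5}$$
uniformly in $j$ and $I$. We may assume $t\ge4L_j$. Apply Lemma 4.2(i) at the levels $i=j,j-1,\dots,1$ with the margins $2^{i-j-2}t$. These margins add up to at most $t/2$. Since $L_{i+1}\ge4L_i$, the margins needed in (b) add up to at most $t/2$ as well. For the same reason, the total error probability is at most $C\sum_{r\ge0}\exp(-c2^rt/L_j)$. This proves (4.5).

For $j\ge2$ we have $L_j/L_{j-1}\ge L_j^{1/26}$. So for $t\ge L_j$, the error probability for $U^j$ is at most $Ce^{-ct/L_{j-1}}\le CL_j^{-1}e^{-c't/L_j}$, for some $c'>0$.

Combining this with Lemma 4.2(ii), we see that $F_j(V_0^j)-F_j(U_0^j)$ is within $CD_jL_j^{-1}e^{-cl/L_j}$ in $L^1$ of an $\mathcal A_{-l}^l$-measurable variable. For $l<2L_j$ we use the variable $0$ here. By (b) and (4.5), the same bound holds for $F_{j+1}(U_0^{j+1})-F_j(V_0^j)$.

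These differences are summable in $L^1$, so $F_j(V_n^j)$ converges to a functional $X_n$ of $(Z_n)$. By (c) it is a version of the orbit process. Adding the errors and using (1.1), we obtain (4.4). $\square$

## 5. UPPER BOUNDS

In this section we apply Proposition 4.3 to two kinds of neutral systems. The Bernoulli property was proved by Katznelson [11] for ergodic automorphisms of the torus, and by Ornstein and Weiss [15] for geodesic flows. Dolgopyat, Kanigowski and Rodriguez Hertz [7] proved it for exponentially mixing smooth volume-preserving diffeomorphisms. These theorems provide representations, but state no rate for $(a_l)$.

### 5.1. A skew product attaining the lower bound

**Theorem 2.** *There is a $C^\infty$ diffeomorphism of $\mathbf T^5$, preserving Lebesgue measure and neutral for it, whose orbit process is a 1-approximating functional of an i.i.d. process with*
$$a_l=O(1/l)\qquad\text{and}\qquad\sum_{l=0}^na_l=O(\log\log n).$$

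Let $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ act on $\mathbf T^2$. By Adler and Weiss [1], there are a mixing one-step shift of finite type $(\Sigma,\sigma)$ and a map $\pi:\Sigma\to\mathbf T^2$ with $\pi\sigma=A\pi$, which carries the Parry measure to Lebesgue measure. Sequences which agree on $[-n,n]$ have images within distance $C\lambda^n$, for some $\lambda<1$.

Under the Parry measure, the symbols form an irreducible aperiodic Markov chain. Admissible words with the same length, the same first symbol and the same last symbol are equally likely. Choose $k_0\ge1$ such that all transition probabilities over $k_0$ or more steps are at least half the corresponding stationary probabilities.

Choose admissible words $v^0,v^1$, indexed by $[-k,k]$, which have the same end symbols and whose cylinders $[v^0],[v^1]$ have disjoint images under $\pi$. To find them, take long central words of two sequences with different images, and extend them to common end symbols. Let $\psi$ be a $C^\infty$ function on $\mathbf T^2$ with $\psi=i$ on $\pi[v^i]$ for $i=0,1$, and put $g(y)=\sin^{401}(2\pi y^{(1)})$.

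Let $q$ be half the probability of $v^0$, and let $b=(400\log(1/q))^{-1}$. Fix an integer $p\ge2k+k_0$ with $pb\log(1/\lambda)\ge12$. Our diffeomorphism is
$$T(x,y,\theta)=(A^px,\;A^py,\;\theta+\psi(x)g(y)).$$
It is neutral by Example 1.3.

Let $L_{j+1}=\lfloor L_j^{1.05}\rfloor$ and $m_j=\lceil b\log L_j\rceil$. All estimates below hold provided $L_1$ is large enough.

For $s\in\Sigma$, let $\pi_ms$ be the image under $\pi$ of a fixed admissible extension of the word $s_{[-pm,pm]}$. Put $\varphi_m(s,s')=\psi(\pi_ms)g(\pi_ms')$. Given independent Parry chains $s,s'$, consider the recursion
$$\theta_{n+1}=\theta_n+\varphi_{m'}(\sigma^{pn}s,\sigma^{pn}s')+\xi_n\pmod1, \tag{5.1}$$
where the $\xi_n$ are i.i.d. $\mathcal N(0,\eta^2)$ and independent of the symbols.

At level $j$, the state at time $n$ consists of $\theta_n$ and the words of $s,s'$ on $[p(n-m_j),p(n+m_j)]$. For $m'\le m_j$ this is a Markov chain, and we denote its kernel by $K(m',\eta)$. It preserves the law $\nu_j$ under which the words are stationary and $\theta$ is independent and uniform. We set
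$$F_j=(\pi_{m_j}s,\pi_{m_j}s',\theta),\qquad K_j=K(m_{j-1},L_j^{-2}),\qquad K_j'=K(m_j,L_{j+1}^{-2}).$$
For $j=1$ we let $K_1$ instead draw independent samples from $\nu_1$.

Condition (a) of Proposition 4.3 is then clear. Condition (b) holds because longer words can be read off from neighboring states, and $|\pi_{m_j}-\pi|\le CL_j^{-12}$. Condition (c) holds because the noise and the truncation error tend to zero. It remains to prove closeness with bounded $D_j$.

Fix $j$ and write $L=L_j$, $m=m_j$. Let $K(m',\eta)$ be $K_j'$, or $K_j$ with $j\ge2$. Then $\eta\ge L^{-2.1}$, and replacing $\pi$ by $\pi_{m'}$ changes $g$ and $\psi g$ by at most $L^{-10}$. Run the chain for $\ell$ steps from an arbitrary state.

A *candidate* is a multiple $n$ of $2m+1$ with $2m+1\le n\le\ell-2m-1$. It is *free* if the word of $s$ centered at $pn$ is $v^0$ or $v^1$, while the words centered at $pi$, $0<|i-n|\le m$, all equal $v^0$. The *coin* of a free candidate is $0$ or $1$ according to its central word, and its *weight* is $g_n=g(\pi_{m'}\sigma^{pn}s')$.

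Changing a coin preserves admissibility, the probability of the path, the set of free candidates, and the words in the initial and final states. Only the increments in (5.1) with $|i-n|\le m$ depend on the coin at $n$. Those with $i\ne n$ have $\psi$-factor zero for both values of the coin. We conclude:

> (∗) Given $s'$, the set of free candidates and the remaining symbols of $s$, the coins are independent and fair. Changing the coin at $n$ from $0$ to $1$ raises the $n$th increment in (5.1) by $g_n$, and leaves the other increments unchanged.

**Lemma 5.1.** *Let $\rho\le1$, and let $J\subset[-\rho,\rho]$ be an interval of length $|J|\ge L^{-4}$. Given all symbols with index at most $p(n-m-1)+k$, a candidate $n$ is free with weight in $J$ with probability at least $L^{-1/50}|J|/\rho$.*

These symbols determine the words in the initial state, as well as the freeness and the weights of all earlier candidates.

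*Proof.* The $2m+1$ prescribed words of $s$ are separated from each other and from the given symbols by at least $k_0$ steps. So $n$ is free with conditional probability at least $q^{2m+1}\ge q^3L^{-1/200}$.

The weight depends only on $s'$. It lies in $J$ with conditional probability at least half the Lebesgue measure of the set where $g$ lies in the middle half of $J$. On $|y^{(1)}|\le1/4$, the function $g$ increases from $-1$ to $1$ with derivative at most $C|g|^{1-1/401}$. That measure is therefore at least $c|J|\rho^{-1+1/401}\ge cL^{-1/100}|J|/\rho$. Multiplying the two bounds proves the lemma. $\square$

**Lemma 5.2.** *After $\tau=\lfloor L^{1/20}\rfloor$ steps from any state, the law of the chain is within $L^{-2}$ of $\nu_j$ in total variation.*

*Proof.* The words at time $\tau$ are within $Ce^{-c\tau}$ of their stationary law. Condition on all symbols other than the coins. By (∗), the $t$th Fourier coefficient of the conditional law of $\theta_\tau$ has modulus
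$$e^{-2\pi^2t^2\tau\eta^2}\prod_{n\text{ free}}|\cos(\pi tg_n)|.$$
For $1\le|t|\le L^3$, apply Lemma 5.1 with $\rho=1/(2|t|)$ and $J=[\rho/2,\rho]$. A weight in $J$ contributes a factor at most $3/4$. Hence the product has mean at most
$$\left(1-\tfrac18L^{-1/50}\right)^{\tau/(2m+1)-2}\le\exp(-L^{1/50}).$$
For $|t|>L^3$, the Gaussian factors have sum at most $e^{-L}$. The sum of the moduli over $t\ne0$ bounds the distance of the conditional law from the uniform one, and the lemma follows. $\square$

The next lemma is the heart of the construction. It shows that one well-chosen coin compensates for the noise of a whole block.

**Lemma 5.3.** *Let $j\ge2$ and $L/2\le\ell<2L$. A $K_j$-chain $U$ and a $K_j'$-chain $V$ with the same initial state can be coupled so that $P(U_\ell\ne V_\ell)\le CL^{-1/10}$ and the expected cost is at most $C$, uniformly in $j$.*

*Proof.* Put $\eta=L_{j+1}^{-2}$. Generate $U$ from symbols $s,s'$ and noise $\xi_i=\xi_i'+\xi_i''$, where the summands are independent centered normal variables with variances $\eta^2$ and $L^{-4}-\eta^2$. Let
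$$W=\sum_{i<\ell}\xi_i'',\qquad\rho_0=L^{-1.45},\qquad\delta=L^{-2.2}.$$
By Chebyshev's inequality, $P(|W|>\rho_0)\le2L^{-1/10}$.

Call a candidate *useful* if $|W|\le\rho_0$, the candidate is free, and its weight for $\varphi_m$ is within $\delta$ of $W$. Given $W$ with $|W|\le\rho_0$, Lemma 5.1 with $\rho=2\rho_0$ shows that the number $r$ of useful candidates dominates a binomial variable with success probability $L^{-0.77}$ and mean at least $L^{0.22}$. So $r\ge L^{1/5}$ outside an event of probability $CL^{-1/10}$.

By de Bruijn, van Ebbenhorst Tengbergen and Kruyswijk [5], the cube $\{0,1\}^r$ can be partitioned into $\binom r{\lfloor r/2\rfloor}$ chains, in each of which an element arises from its predecessor by changing one $0$ to $1$. Map each element to its successor, and the top of each chain to its bottom. This is a bijection. For $r\ge1$ and uniform input, it changes exactly one $0$ to $1$, and nothing else, with probability at least $1-r^{-1/2}$. A chain of $e$ elements accounts for $2(e-1)$ changes, so the expected number of changes is at most $2$.

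Apply this bijection to the useful coins of $s$, and call the result $\hat s$. By (∗), the pair $(\hat s,s')$ has the same law as $(s,s')$, and it is independent of the noise. We generate $V$ from $\hat s,s'$ and the noise $\xi_0',\dots,\xi_{\ell-2}',\hat\xi$, where $\hat\xi$ is still to be chosen.

The final words of $U$ and $V$ agree. Their final phases differ by $\Theta+\xi_{\ell-1}'-\hat\xi$, where
$$\Theta=W+\sum_{i<\ell}\Big(\varphi_{m_{j-1}}(\sigma^{pi}s,\sigma^{pi}s')-\varphi_m(\sigma^{pi}\hat s,\sigma^{pi}s')\Big).$$
Note that $\Theta$ does not depend on the $\xi_i'$. If exactly one useful coin was changed, from $0$ to $1$, then (∗) gives $|\Theta|\le\delta+CL^{-9}\le2\delta$.

Conditionally on all variables except $\xi_{\ell-1}'$, we choose $\hat\xi$ with law $\mathcal N(0,\eta^2)$, maximally coupled to $\xi_{\ell-1}'+\Theta$. The two differ with conditional probability at most $|\Theta|/\eta$. Now $V$ has the required law. Since $2\delta/\eta\le2L^{-1/10}$, we obtain $P(U_\ell\ne V_\ell)\le CL^{-1/10}$.

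It remains to bound the cost. A changed coin at $n$ moves the first coordinate of $F_j$ at time $i$ by at most $C\lambda^{|i-n|}$, so this coordinate has expected total cost at most $C$. The second coordinates agree. At a time $i<\ell$, the phases differ by at most
$$\Big|\sum_{i'<i}\xi_{i'}''\Big|+CL^{-9}+2\rho_0\cdot\#\{\text{changed coins}\}.$$
This has mean at most $CL^{-1.45}$. Summing over $i<\ell$ and adding the last step gives the bound $C$. $\square$

*Proof of Theorem 2.* Let $j\ge2$ and $\ell\in[L,2L)$. For $u=v$ we use Lemma 5.3. For $u\ne v$ we first couple the states at time $\tau$ maximally. By Lemma 5.2 they agree with probability at least $1-2L^{-2}$. If they do, we use Lemma 5.3 for the remaining steps, and otherwise we let the chains run independently. The expected cost is at most $C\tau$, and the final states differ with probability at most $CL^{-1/10}\le L^{-1/20}$.

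Hence $K_j,K_j'$ are $(L_j,C)$-close for $j\ge2$. For $j=1$, Lemma 5.2 and maximal coupling of the final states give closeness with $D_1=CL_1$, which is a constant.

Proposition 4.3 now gives $a_l\le C\sum_jL_j^{-1}e^{-cl/L_j}$. This is $O(1/l)$, and
$$\sum_{l=0}^na_l\le C\sum_j\min(1,n/L_j)=O(\log\log n),$$
because $\log L_j$ grows geometrically. $\square$

By Theorem 1(i), this process is not nearly regular. So in Theorem 3 of [2], summability cannot be weakened to $\sum_{l\le n}a_l=O(\log\log n)$, even for the orbit of a $C^\infty$ diffeomorphism and an i.i.d. process $(Z_n)$.

### 5.2. Automorphisms of the torus

**Theorem 3.** *The orbit process of an ergodic automorphism $A$ of $\mathbf T^d$, with Lebesgue measure, is a 1-approximating functional of an i.i.d. process with*
$$a_l=O\Big(\frac{\log l}l\Big)\qquad\text{and}\qquad\sum_{l=0}^na_l=O(\log n).$$

*Proof.* Take $L_1$ large and $L_{j+1}=L_j^2$, and let $F_j$ be the identity of $\mathbf T^d$. Let $K_1$ draw independent uniform points. For $j\ge2$, let $K_j$ be the kernel of $x\mapsto Ax+\xi$, where $\xi$ has independent centered normal coordinates with standard deviation $L_j^{-d-1}$. Put $K_j'=K_{j+1}$. Conditions (a)–(c) of Proposition 4.3 are clear.

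Write $L=L_j$. Both chains are within $L^{-2}$ of the uniform law after $\tau=\lceil C\log L\rceil$ steps. Such logarithmic mixing times are known from Fannjiang and Wołowski [8], and we recall the argument. By Katznelson's lemma [11], the component of $t\in\mathbf Z^d\setminus\{0\}$ in the expanding subspace of the transpose $A^*$ has norm at least $c|t|^{-d}$. For noise of standard deviation $\eta\ge L^{-2d-2}$, the $t$th Fourier coefficient after $\tau$ steps therefore has modulus at most
$$\exp\big(-c\eta^2(|t|^2+e^{c\tau}|t|^{-2d})\big).$$
Use the second term for $|t|\le L^{2d+3}$ and the first otherwise. If the constant in $\tau$ is large enough, the sum over $t\ne0$ is at most $L^{-2}$.

Let $j\ge2$, and let the initial states be arbitrary. We first draw independently the noises $\xi_i,\xi_i'$ of the two chains for the steps $\tau<i\le\ell-\tau$. Let $\Pi$ be the spectral projection for the eigenvalues of $A$ of modulus greater than one. For $\tau\le n\le\ell-\tau$ define
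$$z_n=\sum_{\tau<i\le n}A^{n-i}(I-\Pi)(\xi_i'-\xi_i)-\sum_{n<i\le\ell-\tau}A^{n-i}\Pi(\xi_i'-\xi_i).$$
Then $z_n=Az_{n-1}+\xi_n'-\xi_n$. All matrices in these sums have norm at most $CL^{d-1}$, so $E|z_n|\le C/L$.

Given these noises, couple the first $\tau$ steps so that $V_\tau=U_\tau+z_\tau$ with probability at least $1-2L^{-2}$. This is possible because both laws are nearly uniform. On this event, $V_n=U_n+z_n$ up to time $\ell-\tau$. In the last $\tau$ steps we couple the final states maximally. They differ with probability at most $2L^{-2}$, and the expected cost is at most $C\log L$.

Thus we may take $D_j=C\log L_j$, the case $j=1$ being treated as before. Both assertions follow from (4.4). $\square$

If $A$ is ergodic and not hyperbolic, Theorems 1 and 3 show that the rate $a_l=O(l^{-\alpha})$ can be achieved for every $\alpha<1$ and for no $\alpha>1$. We do not know the exact order of $\sum_{l\le n}a_l$ for these maps. It lies between $\log\log n$ and $\log n$.

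## 6. APPLICATIONS TO DIMENSION ESTIMATION

In this section we transfer the lower bound to observed time series. In the setting of Takens [21], one records $y_n=g(X_n)$ for a read-out function $g:M\to\mathbf R$, and forms the vectors $\operatorname{Rec}(X_n)=(y_n,\dots,y_{n+q-1})$.

**Corollary 6.1.** *Let $(T,\mu)$ be neutral, and let $\operatorname{Rec}:M\to\mathbf R^q$ be a $C^1$ embedding. Suppose that $(y_n)$ or $(\operatorname{Rec}(X_n))$ is a 1-approximating functional of an absolutely regular process, with constants $(a_l)$. Then*
$$\liminf_{n\to\infty}\frac1{\log\log n}\sum_{l=0}^na_l>0 .$$

*Proof.* Extend $\operatorname{Rec}^{-1}$ to a Lipschitz map $\Phi:\mathbf R^q\to\mathbf R^N$. Then $X_n=\Phi(y_n,\dots,y_{n+q-1})$ is a functional of the same process. In either case, $X_0$ is within $Ca_l$ in $L^1$ of an $\mathcal A_{-l-q}^{l+q}$-measurable variable. The assertion follows from (1.1) and Theorem 1(ii). $\square$

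Thus for a neutral system, such as a sampled geodesic flow in negative curvature, no choice of the underlying mixing process makes Theorems 3–7 or 9 of [2] applicable to embedded reconstruction vectors. In particular, the invariance principle for the sample correlation integral cannot be obtained along that route.

This is a limitation of the hypotheses, and it does not imply that the conclusions of the limit theorems fail. For instance, Dehling and Durieu [6] prove an empirical process invariance principle for ergodic automorphisms of the torus by a different method.
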